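# PRE-PROCESSING DISCRETE FUNCTIONAL DATA FOR TWO-SAMPLE TESTS: A REDUCTION TO GAUSSIAN WHITE NOISE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Curves reconstructed from discrete data carry traces of the way they were measured, and a two-sample test can mistake those traces for a difference between populations. We construct a randomised pre-processing step, acting on one curve at a time, whose output is close in total variation to the curve plus Gaussian white noise. The measurement errors must be independent, with zero means, bounded moments of all orders and a known variance bound $\sigma^2$. Their distributions are otherwise unknown and may all differ. Each curve has $O(\nu)$ observation times, regular or random, with intensity at least $\nu$. For $m$ curves of Hölder smoothness $\beta$ the approximation holds jointly, with noise variance $(1+\varepsilon)\sigma^2/\nu$, provided $m=O(\nu^{2\beta-1-\eta})$ for some $\eta>0$. Every permutation test then keeps its level asymptotically, whatever common smoother is applied to the output. The constant $\sigma^2$ is best possible. On interlaced grids so is the exponent $2\beta-1$, among all curve-by-curve methods that keep every permutation test valid and estimate the curves at the optimal rate. In contrast, after local-linear smoothing with a common, conventional bandwidth, a true null hypothesis can be rejected with probability tending to one when $\nu=o(m^{5/4})$.

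*Key words and phrases:* Asymptotic equivalence, Cramér–von Mises test, Hellinger distance, measurement error, permutation test, smoothing, white noise.

## 1. Introduction

Most methods of functional data analysis assume identically distributed curves. What the statistician receives are reconstructions, whose distributions depend also on the observation times and the measurement errors. If two samples were recorded by different instruments, or on different schedules, their reconstructions can differ in distribution even when the populations agree. The person who smooths the data often does not know how they will later be analysed. It is therefore natural to ask for a form of pre-processing that protects all subsequent tests at once.

Hall and Van Keilegom (2007) raised the problem for a test of Cramér–von Mises type. They recommended a common bandwidth of conventional size. For samples of $m$ curves, each having four derivatives and about $\nu$ observations, they concluded that smoothing has no first-order effect if $\nu$ is a little larger than $m^{5/8}$. That conclusion rests on an assumed expansion which, as we show, is satisfied by no process with two continuous derivatives. In a simple example with unequal error variances, the size of their test tends to one when $\nu\to\infty$ and $\nu=o(m^{5/4})$.

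Our main result is that the effects of measurement can nevertheless be equalised, for all tests simultaneously and with far fewer observations. Assume that the errors are independent and centred, with bounded moments and variances at most a known $\sigma^2$. We transform the record of each curve $X$ into a process whose distribution is very close to that of

$$W(t)=\int_0^tX(s)\,ds+\tau B(t),\qquad 0\le t\le1. \tag{1.1}$$

Here $B$ is an independent standard Brownian motion, and $\tau^2$ can be as small as $(1+\varepsilon)\sigma^2/\nu$. The transformation uses neither the error distributions nor the design densities. For curves of smoothness $\beta$, the joint distribution of the whole sample is approximated in total variation if $m=O(\nu^{2\beta-1-\eta})$. With four derivatives, this requires $\nu$ to be only a little larger than $m^{1/7}$. We also prove, for interlaced grids, that no curve-by-curve method can improve the exponent while retaining the optimal rate of estimation.

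The central limit theorem does not give results of this accuracy. An average of $N$ errors typically has skewness of order $N^{-1/2}$, and this becomes detectable when the averages from many curves are pooled. We replace the average by a randomised statistic whose distance from normality, for bounded errors, is exponentially small in $N$.

The effects of pre-smoothing have been studied by Zhang and Chen (2007) for means and covariances, and by Wynne and Duncan (2022) for kernel tests. Bugni and Horowitz (2021) give exact permutation tests when both samples are observed in the same way. Zhu and Wang (2023) test equality of marginal distributions from sparse data, and consider adding noise to make the error distributions agree.

Our result is closest to the theory of asymptotic equivalence. Regression with normal errors was reduced to (1.1) by Brown and Low (1996); see also Brown, Cai, Low and Zhang (2002), Carter (2007) and Reiß (2008). Grama and Nussbaum (2002) treat specified non-normal models, and Cai and Zhou (2009) use local medians for symmetric errors. Those papers concern a single curve. We need only one direction of the equivalence, but we need a single transformation that serves for all error distributions and remains accurate when repeated over many curves.

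Our construction borrows two ideas. One is the Poisson product estimator of an exponential (Bhanot and Kennedy (1985), Beskos, Papaspiliopoulos, Roberts and Fearnhead (2006)). The other is sampling from the positive part of a signed kernel, which Lou, Bresler and Pananjady (2024) use to transform specified error distributions. The lower bound uses the Fourier argument by which Mendel and Naor (2008) find the metric cotype of Hilbert space.

## 2. Statement of Problem and Methodology

### 2.1. The data and the problem

The data are

$$U_{ij}=X_i(S_{ij})+\delta_{ij}\quad(i\le m,\ j\le m_i),\qquad V_{ij}=Y_i(T_{ij})+\delta'_{ij}\quad(i\le n,\ j\le n_i),$$

where $X_i$ and $Y_i$ are random functions on $[0,1]$. We call the times and measurements belonging to one curve its *record*. The times are regular or random, with intensity at least $\nu$. The errors are conditionally independent and centred, with variances at most $\sigma^2$ and bounded moments. These conditions, denoted by A.1, are stated precisely in Section 4.

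In the two-sample problem the $X_i$ and $Y_i$ are independent random samples from the distributions of $X$ and $Y$, and $H_0$ asserts that those distributions are equal. Given reconstructions $\widehat X_i$ and $\widehat Y_i$, the statistic of Hall and Van Keilegom (2007) is

$$\widehat T=\int\Big\{\frac1m\sum_iI(\widehat X_i\le z)-\frac1n\sum_iI(\widehat Y_i\le z)\Big\}^2\mu(dz). \tag{2.1}$$

The inequalities are required to hold throughout $[0,1]$, and $\mu$ is a probability measure on continuous functions. The test is calibrated by resampling from the pooled curves. We write $\overline T$ for (2.1) computed from the true curves.

For $\beta>0$ and $\ell=\lceil\beta\rceil-1$, put

$$\|x\|_\beta=\max_{k\le\ell}\|x^{(k)}\|_\infty+\sup_{s\ne t}\frac{|x^{(\ell)}(s)-x^{(\ell)}(t)|}{|s-t|^{\beta-\ell}}.$$

### 2.2. A Gaussian substitute for the average

Fix $0<\varepsilon\le1$, and let $\phi$ be the standard normal density on $\mathbb R^d$. Given $d$-vectors $Z_1,\dots,Z_N$, put

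$$\gamma=\varepsilon/20,\qquad v=(1+\varepsilon)/N,\qquad\lambda=(1-3\gamma)N,\qquad N'=\lfloor(1-\gamma)N\rfloor.$$

Let $\tilde\theta$ be the average of the $Z_j$ with $j>N'$. Draw $J$ from the Poisson distribution with mean $\lambda$. If $J>N'$, put $\xi=0$. Otherwise form

$$a_j=\frac{Z_j-\tilde\theta}{\lambda v^{1/2}},\qquad q=\prod_{j=1}^J(1-a_j\cdot\nabla)\,\phi, \tag{2.2}$$

and draw $\xi$ from the density proportional to the positive part of $q$. The output is

$$G(Z_1,\dots,Z_N)=\tilde\theta+v^{1/2}\xi.$$

The function $q$ is a polynomial multiplied by $\phi$, and it integrates to one. It is affine in each $a_j$. Hence, for independent inputs, its expectation given $\tilde\theta$ depends only on their means. The Poisson number of factors makes that expectation a normal density, apart from the rare event $J>N'$. The main task is to show that the negative part of $q$ is negligible.

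### 2.3. Pre-processing a curve

Fix $0<\eta<\frac12$, and choose a noise level $\tau$, common to all curves, with

$$(1+\varepsilon)\sigma^2/\nu\le\tau^2\le1. \tag{2.3}$$

Put $d=\lceil\beta\rceil$, $\zeta=\eta/(4\beta+1)$, $N=\lceil\nu^\zeta\rceil$, $L=\lceil\nu^{1-2\zeta}\rceil$ and $\kappa^2=N\tau^2/(1+\varepsilon/2)$. Divide $[0,1]$ into $L$ equal cells. On each cell, let $\chi(t)$ be the vector of orthonormal polynomials of degree less than $d$. Treat each record as follows, using independent randomisation throughout.

1. Divide the observations into $N$ groups, according to the value of $j$ modulo $N$.
2. In each cell, regress the observations of group $g$ on $\chi$ by least squares, obtaining a coefficient vector $\hat\theta_g$. Take $\hat\theta_g=0$ if the Gram matrix is singular.
3. In each cell, compute $\kappa\,G(\hat\theta_1/\kappa,\dots,\hat\theta_N/\kappa)$, with $\varepsilon/2$ in place of $\varepsilon$. Let $\tilde x$ be the piecewise polynomial with these coefficients.
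4. Generate a Brownian motion $B$, and let $\tilde b$ be the piecewise polynomial with coefficients $\int\chi\,dB$. Return
$$\widehat W(t)=\int_0^t\tilde x+\tau\Big\{B(t)-\int_0^t\tilde b\Big\}.$$

Any smoother may now be applied to $\widehat W$. Away from the boundary, for example, the local-linear estimator is $h^{-1}\int K\{(t-s)/h\}\,d\widehat W(s)$. Under (1.1) its variance is $\tau^2h^{-1}\int K^2$. With the smallest $\tau$ in (2.3), this is $1+\varepsilon$ times the usual asymptotic variance for $\nu$ equally spaced observations with error variance $\sigma^2$.

## 3. Theoretical Properties

### 3.1. Overview

Section 3.2 gives the approximation theorems, and Section 3.3 their consequences for tests. Section 3.4 shows that they cannot be materially improved, and Section 3.5 treats conventional smoothing. Proofs are in Section 5. The constants in our bounds have not been optimised, and we make no claim about performance in small samples.

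We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $d_{\rm TV}$ for total variation distance, so that $\frac12H^2\le d_{\rm TV}\le H$. Recall that $H^2$ is convex, is subadditive over products, and is not increased by a common randomised transformation. Inequalities between matrices refer to the nonnegative-definite order.

### 3.2. Main approximation properties

**Theorem 1.** *Let $Z_1,\dots,Z_N$ be independent random $d$-vectors with $\operatorname{cov}(Z_j)\le I$ and $|EZ_j-\theta|\le b$. Let $Q$ be the distribution of $G(Z_1,\dots,Z_N)$. There are constants $C,c>0$, depending only on $d$ and $\varepsilon$, such that for every $R\ge1$,*

$$H^2\Big\{Q,\ \mathcal N\Big(\theta,\frac{1+\varepsilon}NI\Big)\Big\}\le C\Big[Nb^2+e^{-cN/R^2}+\Big\{\sum_jP(|Z_j-EZ_j|>R)\Big\}^{1/2}\Big]. \tag{3.1}$$

Thus, for unbiased observations with bounded errors, the distance from normality is exponentially small. The errors need not be identically distributed or symmetric, and they may be lattice-valued.

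Our main result applies this to curves.

**Theorem 2.** *Assume A.1 and (2.3). Conditional on the curves, let $\widehat Q$ be the distribution of the process $\widehat W$ obtained from a curve $x$, and let $Q_x$ be the distribution of (1.1) with $X=x$. Then*

$$H^2(\widehat Q,Q_x)\le C\,(1+\|x\|_\beta^2)\,\nu^{\eta-2\beta}\tau^{-2}, \tag{3.2}$$

*where $C$ depends only on $\beta$, $\eta$, $\varepsilon$ and the constants in A.1.*

*Suppose also that $E\|X_i\|_\beta^2$ and $E\|Y_i\|_\beta^2$ are uniformly bounded. Then replacing the $m+n$ processes $\widehat W$ by the processes (1.1), with independent Brownian motions, changes the joint distribution of curves and processes by at most*

$$C'\big\{(m+n)\,\nu^{\eta-2\beta}\tau^{-2}\big\}^{1/2} \tag{3.3}$$

*in total variation.*

With the smallest permitted $\tau$, (3.3) tends to zero if $m+n=o(\nu^{2\beta-1-\eta})$. Independence of the curves is not assumed, so the theorem applies also to dependent curves and to more than two samples.

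### 3.3. Level and power

Let every reconstruction have the form $\Lambda(\widehat W)$, where the measurable map $\Lambda$ is the same for all curves. It may depend on $m$, $n$ and $\nu$, and may include an empirical choice of bandwidth.

**Theorem 3.** *In the two-sample problem, assume the conditions of Theorem 2, and suppose that (3.3) tends to zero.*

*(a) Under $H_0$, every test that has level $\alpha$ for independent, identically distributed functions rejects with probability at most $\alpha+o(1)$ when applied to the reconstructions. This holds uniformly over tests and over $\Lambda$, and includes all permutation tests.*

*(b) Assume in addition that $m/n\to\rho\in(0,\infty)$, that $\|\Lambda(W)-X\|_\infty\to0$ in probability under (1.1), and that $P\{\max(X-z)=0\}=0$ for $\mu$-almost all $z$. Then, under $H_0$,*

$$\widehat T^{1/2}-\overline T^{1/2}=o_p(m^{-1/2}).$$

*The same holds for the bootstrap versions of these statistics, computed with the same resampled indices. Both statements remain true under contiguous alternatives for the curves, the measurement mechanism being unchanged.*

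The consistency condition in (b) holds for local-linear smoothing if $h\to0$ and $\tau^2h^{-1}\log(1/h)\to0$. The condition on $\mu$ holds if its random function contains an independent, continuously distributed constant term. For curves with four derivatives, the Cramér–von Mises test is therefore equivalent to its complete-data version when $m=o(\nu^{7-\eta})$, using a conventional bandwidth.

### 3.4. Optimality

The constant in (2.3) cannot be reduced below $\sigma^2$. To see this, take $\nu$ regularly spaced observations with $\mathcal N(0,\sigma^2)$ errors, and compare the constant curves $0$ and $\sigma\nu^{-1/2}$. The two distributions of the data are at total variation distance $2\Phi(\frac12)-1$. The two versions of (1.1) are at distance $2\Phi\{\sigma/(2\tau\nu^{1/2})\}-1$. Since a transformation cannot increase distance, a uniform approximation by (1.1) requires $\liminf\nu\tau^2\ge\sigma^2$.

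The next result concerns the relation between $m$ and $\nu$. It covers all curve-by-curve methods, whether or not they aim at (1.1).

**Theorem 4.** *Let $\beta>0$, $0<\alpha<\frac12$ and $m=n$. Take $S_{ij}=j/\nu$ and $T_{ij}=(j-\frac12)/\nu$ for $1\le j\le\nu$, with independent standard normal errors. Let an arbitrary randomised rule be applied independently to each $X$-record, and another to each $Y$-record.*

*Suppose that, whenever $X\equiv Y\equiv x$ with $\|x\|_\beta\le1$, every permutation test of nominal level $\alpha$ based on the reconstructions rejects with probability at most $\frac12$. Then, for $m\ge m_0$, there is such an $x$ for which*

$$P\Big[\int(\widehat X_1-x)^2\ge c\,\{\min(1,m\nu^{-2\beta})\}^{2\beta/(2\beta+1)}\Big]\ge\frac1{16}.$$

*The constants $c>0$ and $m_0$ depend only on $\alpha$ and $\beta$.*

Without the requirement of validity, the optimal order of squared error is $\nu^{-2\beta/(2\beta+1)}$; see Tsybakov (2009). By Theorem 4, retaining that order forces $m=O(\nu^{2\beta-1})$.

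For larger $m$, up to $\nu^{2\beta-2\eta}$, we may take $\tau^2=\max(2\sigma^2/\nu,\,m\nu^{2\eta-2\beta})$. Then (3.3) tends to zero, and a standard projection estimator has squared error $O_p(\tau^{4\beta/(2\beta+1)})$. In the setting of Theorem 4 and in this range, the smallest squared error compatible with validity of all permutation tests is therefore of order

$$\big(\nu^{-1}+m\nu^{-2\beta}\big)^{2\beta/(2\beta+1)},$$

up to an arbitrarily small power of $\nu$ in the second term. Consistency is lost at $\nu\asymp m^{1/(2\beta)}$, which is also the threshold for root-$m$ estimation of the mean (Cai and Yuan (2011)).

### 3.5. Conventional smoothing

**Theorem 5.** *Let $m=n$, and let $X$ and $Y$ be constant functions with standard normal values. Observe all curves at $j/\nu$, $1\le j\le\nu$, with independent normal errors having standard deviations $\sigma_1>\sigma_2>0$ in the two samples. Smooth the raw data by the local-linear method, with $h=\nu^{-1/5}$ and a kernel that is a symmetric, compactly supported, continuously differentiable density. Let $\mu$ give positive mass to twice continuously differentiable functions that attain their minimum in $(0,1)$.*

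*If $\nu\to\infty$ and $\nu=o(m^{5/4})$, the bootstrap test based on $\widehat T$ rejects the true hypothesis $H_0$ with probability tending to one.*

The reason is that $I(\widehat X\le z)$ depends on a maximum. Smoothed noise has size $(\nu h)^{-1/2}=h^2$ and varies over distances of order $h$. Near its minimum, $z$ also changes by only $O(h^2)$ over such distances. The noise therefore raises the maximum of $\widehat X-z$ by an amount proportional to its standard deviation, and this bias differs between the samples.

Theorem 2 of Hall and Van Keilegom (2007) excludes this effect through their condition (5.12). Writing $F(z)=P(X\le z)$, that condition implies, for every $C>0$,

$$F(z+y)+F(z-y)-2F(z)=O(\|y\|_\infty^2), \tag{3.4}$$

uniformly over $y$ and $z$ whose first two derivatives are bounded by $C$. We show in Section 5.6 that (3.4) fails for every $X$ with twice continuously differentiable paths.

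## 4. Assumptions for Section 3

Assumption A.1 consists of the following, where $k$ is the number of observations in a generic record, and $\sigma,A,A_3,A_4,\dots$ are fixed positive constants.

(4.1) The observation times are independent of the curves, and $k\le A\nu$. Either the times are $(j-u)/k$, $1\le j\le k$, with $0\le u\le1$ and $k\ge\nu$, or they are independent with a common density $f$ satisfying $kf\ge\nu$ on $[0,1]$.

(4.2) Given the curves and times, the errors are independent, with zero means, variances at most $\sigma^2$, and $r$th absolute moments at most $A_r$ for each $r\ge3$.

(4.3) Given the curves, different records are independent.

The quantities $k$, $u$ and $f$ may vary among records, and $f$ need not be smooth. The error distributions may depend on the curve and the time, so that binary measurements with mean $X_i(S_{ij})$ are included. For given $\beta$ and $\eta$, only finitely many moments are used.

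## 5. Technical Arguments

The positive constants $C$ and $c$ may change from line to line.

### 5.1. The negative part of $q$

For fixed vectors $a_1,\dots,a_J$, define $q$ as in (2.2). Integration by parts gives, for complex $w$,

$$M(w)\equiv\int e^{w\cdot y}q(y)\,dy=e^{w\cdot w/2}\prod_{j\le J}(1+w\cdot a_j),$$

where the dot product is bilinear. In particular $\int q=1$. By Fourier inversion, for every real $s$,

$$q(y)=(2\pi)^{-d}\int e^{-(s+iu)\cdot y}M(s+iu)\,du. \tag{5.1}$$

**Lemma.** *If $\sum a_ja_j^{\sf T}\le(1-\gamma)I$ and $\max|a_j|\le a$, then the negative part of $q$ satisfies $\int q^-\le Ce^{-c/a^2}$, where $C$ and $c$ depend only on $d$ and $\gamma$.*

**Proof.** Put $\bar a=\sum a_j$. Since $|1+t|^2\le\exp(2\operatorname{Re}t+|t|^2)$ for complex $t$,

$$|M(s+iu)|\le\exp\big(s\cdot\bar a+|s|^2-\gamma|u|^2/2\big).$$

Taking $s=(y-\bar a)/2$ in (5.1), we obtain

$$|q(y)|\le C\exp(-|y-\bar a|^2/4). \tag{5.2}$$

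This proves the lemma when $a$ is bounded away from zero. For small $a$ it suffices, again by (5.2), to show that $q(y)>0$ whenever $|y-\bar a|<\gamma^2/(16a)$.

On the ball $|s|\le\gamma/(4a)$ we have $1+s\cdot a_j\ge1-\gamma/4$, so that $M(s)>0$. Put $\tilde a_j=a_j/(1+s\cdot a_j)$ and $D_s=\sum\tilde a_j\tilde a_j^{\sf T}$. Then $|\tilde a_j|\le2a$ and

$$D_s\le(1-\gamma)(1-\gamma/4)^{-2}I\le(1-\gamma/2)I.$$

The function $\log M$ has gradient $s+\sum\tilde a_j$ and Hessian $I-D_s$. Hence, on the ball,

$$\log M(s)-s\cdot y\ge\gamma|s|^2/4-|s|\,|y-\bar a|.$$

The left side vanishes at the centre and is positive on the boundary. It therefore has an interior minimiser $s$, at which $y=s+\sum\tilde a_j$. For this $s$, (5.1) becomes

$$q(y)=\frac{e^{-s\cdot y}M(s)}{(2\pi)^d}\int\exp\{-\tfrac12u^{\sf T}(I-D_s)u\}\prod_jg(u\cdot\tilde a_j)\,du, \tag{5.3}$$

where $g(t)=(1+it)e^{-it-t^2/2}$.

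For real $t$ we have $|g(t)|\le1$, $g(0)=1$ and $g'(t)=-it^2e^{-it-t^2/2}$. Consequently

$$\Big|\prod_jg(u\cdot\tilde a_j)-1\Big|\le\frac13\sum_j|u\cdot\tilde a_j|^3\le a|u|^3.$$

The integral in (5.3) is real, and is therefore at least $(2\pi)^{d/2}-a\int|u|^3e^{-\gamma|u|^2/4}du$. This is positive for small $a$. ∎

### 5.2. Proof of Theorem 1

Write $e_j=Z_j-EZ_j$, and let $\Delta$ denote the sum of the last two terms in brackets in (3.1). Since $H^2\le2$, we may assume that $Nb^2\le1$, that $\sum P(|e_j|>R)\le1$, and that $N$ is large. In particular $b\le\gamma/4$ and $N'\ge(1-2\gamma)N$. By changing $c$ we may also assume that $R\ge4d/\gamma$. As $\gamma\le1/20$,

$$(1-\gamma)\lambda^2v\ge(1-7\gamma)(1+20\gamma)N\ge(1+2\gamma)N. \tag{5.4}$$

*Step 1: the pilot estimator.* The mean of $e_jI(|e_j|\le R)$ has norm at most $d/R\le\gamma/4$. Hoeffding's inequality, applied to the coordinates of these truncated vectors for $j>N'$, gives $P(|\tilde\theta-\theta|>\gamma)\le C\Delta$. By convexity of $H^2$, it suffices to prove (3.1) conditionally on a value of $\tilde\theta$ with $|\tilde\theta-\theta|\le\gamma$. Fix such a value. This does not affect the distribution of $Z_1,\dots,Z_{N'}$.

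*Step 2: the expectation of $q$.* For the purposes of the proof, put $a_j=a_*\equiv(\theta-\tilde\theta)/(\lambda v^{1/2})$ for all $j>N'$, so that $q$ is defined for every value of $J$. For $j\le N'$,

$$E(Z_j-\tilde\theta)(Z_j-\tilde\theta)^{\sf T}\le\{1+(\gamma+b)^2\}I\le(1+\gamma)I. \tag{5.5}$$

By (5.4), $Ea_ja_j^{\sf T}\le(1-\gamma)\lambda^{-1}I$ for every $j$. Also $|Ea_j-a_*|\le1/\lambda$, because $b\le v^{1/2}$. Thus, for $w=s+iu$,

$$E|1+w\cdot a_j|^2\le1+2s\cdot a_*+\lambda^{-1}\{2|s|+(1-\gamma)(|s|^2+|u|^2)\}.$$

Using independence and the identity $E(1+t)^J=e^{\lambda t}$, we deduce that

$$E|M(s+iu)|^2\le\exp\big(1+2\lambda s\cdot a_*+3|s|^2-\gamma|u|^2\big).$$

Apply Minkowski's inequality to (5.1), with $s=(y-\lambda a_*)/3$. This gives $\{Eq(y)^2\}^{1/2}\le C\exp(-|y-\lambda a_*|^2/6)$. A second application gives

$$E\Big(\int|q|\Big)^2\le C. \tag{5.6}$$

Hence $Eq$ is integrable. Its Fourier transform is

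$$e^{-|u|^2/2}\,E\prod_{j\le J}(1+iu\cdot Ea_j),$$

which depends on the $Z_j$ only through their means. If all the means equal $\theta$, the transform is $\exp(-|u|^2/2+i\lambda u\cdot a_*)$, and $Eq$ is the $\mathcal N(\lambda a_*,I)$ density.

*Step 3: the distribution of $\xi$.* Let $\mathcal E$ be the event that $J\le N'$, that $|e_j|\le R$ for all $j\le N'$, and that

$$\sum_{j\le N'}(Z_j-\tilde\theta)(Z_j-\tilde\theta)^{\sf T}\le(1+2\gamma)NI.$$

We have $P(J>N')\le e^{-cN}$. After multiplication by $I(|e_j|\le R)$, each entry of the $j$th summand is bounded by $4R^2$ and has variance at most $8R^2$. Bernstein's inequality for each entry, together with (5.5), now shows that

$$P(\mathcal E^c)\le Ce^{-cN/R^2}+\sum_jP(|e_j|>R).$$

On $\mathcal E$ the Lemma applies, by (5.4), with $a=CRN^{-1/2}$. The normalised positive part of $q$ is within $2\int q^-$ of $q$ in $L_1$. The distribution of $\xi$ therefore differs from the signed measure with density $Eq$, in variation norm, by at most

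$$Ce^{-cN/R^2}+E\Big\{\Big(1+\int|q|\Big)I(\mathcal E^c)\Big\}\le C\Delta. \tag{5.7}$$

Here we used (5.6) and the Cauchy–Schwarz inequality.

*Step 4: bias.* Introduce two further sets of independent inputs, $Z_j'$ and $Z_j''$, for $j\le N'$. Each is $\theta$ plus a vector of independent signs, with probabilities chosen so that $EZ_j'=EZ_j$ and $EZ_j''=\theta$. Their covariance matrices are at most $I$, and their centred versions have norm at most $2d^{1/2}\le R$. Steps 2 and 3 therefore apply to them, with the same fixed $\tilde\theta$.

Let $Q'$ and $Q''$ be the corresponding output distributions. The inputs $Z_j$ and $Z'_j$ give the same $Eq$, so (5.7) yields $d_{\rm TV}(Q,Q')\le C\Delta$. Since $\tilde\theta+v^{1/2}\lambda a_*=\theta$, it also yields $d_{\rm TV}\{Q'',\mathcal N(\theta,vI)\}\le C\Delta$.

Finally, signs with means $t$ and $0$ are at squared Hellinger distance $2-(1+t)^{1/2}-(1-t)^{1/2}\le t^2$. Hence $H^2(Q',Q'')\le Nb^2$. The triangle inequality for $H$ completes the proof. ∎

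### 5.3. Proof of Theorem 2

Condition on the curves, and consider one record, with times $S_1,\dots,S_k$. Since $\tau\le1$, we may assume that $\nu$ is large. For a given cell let $\Gamma_g=\sum\chi(S_j)\chi(S_j)^{\sf T}$, the sum being over the times of group $g$ in that cell. Call the design *good* if, for all cells and groups,

$$\Gamma_g\ge\frac{1+\varepsilon/2}{1+\varepsilon}\,\frac\nu N\,I. \tag{5.8}$$

On a cell, the entries of $\chi\chi^{\sf T}$ have supremum and variation $O(L)$. For a regular design, Riemann approximation therefore gives $\Gamma_g=(k/N)I+O(L)$. Since $LN/\nu\asymp\nu^{-\zeta}$, the design is good.

For a random design, (4.1) gives $E\Gamma_g\ge(\nu/N)(1-N/\nu)I$. We use the matrix Chernoff inequality (Tropp (2012)). It states that a sum of independent nonnegative-definite $d\times d$ matrices, each of norm at most $R_0$ and with total mean at least $\mu_0I$, has least eigenvalue below $(1-t)\mu_0$ with probability at most $d\exp\{-t^2\mu_0/(2R_0)\}$. Here $R_0=CL$. The design thus fails to be good with probability at most $dLN\exp(-c\nu^\zeta)=O(\nu^{-2\beta})$. By convexity we may condition on a good design.

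Let $\Pi$ be orthogonal projection onto the piecewise polynomials. It is bounded in the supremum norm, uniformly in $L$, so Taylor's theorem gives

$$\|x-\Pi x\|_\infty\le C\|x\|_\beta L^{-\beta}. \tag{5.9}$$

Fix a cell, containing $k_0$ observations, and put $\theta=\int\chi x$, the integral being over that cell. The vectors $Z_g=\hat\theta_g/\kappa$ are independent. By (2.3) and (5.8),

$$\operatorname{cov}(Z_g)\le\kappa^{-2}\sigma^2\Gamma_g^{-1}\le I.$$

The bias of $\hat\theta_g$ is the least-squares coefficient vector of $x-\Pi x$. Its squared norm is at most $\|\Gamma_g^{-1}\|\,k_0\|x-\Pi x\|_\infty^2$. Hence $b\equiv\max_g|EZ_g-\theta/\kappa|$ satisfies

$$Nb^2\le CN(k_0/\nu)\|x\|_\beta^2L^{-2\beta}\tau^{-2}.$$

Moreover, $Z_g-EZ_g$ is a linear combination of independent errors whose coefficient vectors have total squared norm $\kappa^{-2}\operatorname{tr}\Gamma_g^{-1}\le d/\sigma^2$. The Marcinkiewicz–Zygmund and Minkowski inequalities, with (4.2), give $E|Z_g-EZ_g|^r\le C_r$ for each $r\ge2$.

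Apply Theorem 1 with $R=N^{1/4}$, and sum over cells, which are conditionally independent. The squared Hellinger distance between the coefficients of $\tilde x$, and those of $\Pi x$ perturbed by independent $\mathcal N(0,\tau^2)$ variables, is at most

$$CN\|x\|_\beta^2L^{-2\beta}\tau^{-2}+C_rL\big(e^{-c\sqrt N}+N^{1/2-r/8}\big).$$

Now $NL^{-2\beta}\le2\nu^{\eta-2\beta}$, and the second term is $O(\nu^{-2\beta})$ if $r$ is large enough.

In the last step of the construction, $B-\int_0^\cdot\tilde b$ is independent of the standard normal coefficients of $\tilde b$. If the coefficients of $\tilde x$ had exactly the normal distribution just described, $\widehat W$ would therefore have distribution $Q_{\Pi x}$. By the Cameron–Martin formula,

$$H^2(Q_{\Pi x},Q_x)\le(4\tau^2)^{-1}\int(x-\Pi x)^2.$$

Together with (5.9), this proves (3.2).

To obtain (3.3), sum (3.2) over records using (4.3), apply $d_{\rm TV}\le H$, and average over the curves using Jensen's inequality. ∎

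### 5.4. Proof of Theorem 3

By Theorem 2 we may replace each $\widehat W$ by (1.1), changing every probability by at most (3.3). Under $H_0$ the $m+n$ pairs, each comprising a curve and its reconstruction, are then independent and identically distributed. This proves (a).

For (b), put $D(z)=I\{\Lambda(W)\le z\}-I(X\le z)$. If $D(z)\ne0$, then $|\max(X-z)|\le\|\Lambda(W)-X\|_\infty$. Hence $\int ED(z)^2\mu(dz)\to0$, by dominated convergence. The averages of $D(z)$ over the two samples have the same expectation. The triangle inequality in $L_2(\mu)$ therefore gives

$$E\big(\widehat T^{1/2}-\overline T^{1/2}\big)^2\le(m^{-1}+n^{-1})\int ED(z)^2\mu(dz)=o(m^{-1}).$$

For the bootstrap, apply this inequality conditionally on the pooled pairs, and then take expectations.

Finally, the conditional distribution of the records and the randomisation, given the curves, is the same under both hypotheses. Contiguity for the curves thus implies contiguity for the joint distributions, and this preserves convergence in probability to zero. ∎

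### 5.5. Proof of Theorem 4

Let $Q_1(x)$ and $Q_2(x)$ be the distributions of a reconstruction of $x$ in the two samples.

*Step 1: validity implies closeness.* Let $q_1$ and $q_2$ be their densities with respect to a common measure. Put $g=(q_1-q_2)/(q_1+q_2)$ and $\Delta=\int g^2(q_1+q_2)$, so that $H^2\{Q_1(x),Q_2(x)\}\le\Delta$.

The statistic $S=\sum g(\widehat X_i)-\sum g(\widehat Y_i)$ has mean $m\Delta$ and variance at most $m\Delta$. Its permutation distribution has mean zero and a variance $V$ that is at most twice the pooled sum of $g^2$. Thus $EV\le2m\Delta$. By Chebyshev's inequality, the permutation test rejects if $S\ge m\Delta/2$ and $V\le\alpha(m\Delta)^2/4$. This event has probability at least $1-12/(\alpha m\Delta)$. Hence

$$H^2\{Q_1(x),Q_2(x)\}\le24/(\alpha m)\qquad\text{whenever }\|x\|_\beta\le1. \tag{5.10}$$

Let $\psi$ be infinitely differentiable and supported in $[-\frac12,\frac12]$, with $0\le\psi\le\psi(0)=1$. Suppose $\|x_1\|_\beta\le\frac12$, $\|x_2\|_\beta\le\frac12$ and $\|x_1-x_2\|_\infty\le c_1\nu^{-\beta}$. If $c_1$ is small, the function

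$$x(t)=x_2(t)+\sum_j(x_1-x_2)(j/\nu)\,\psi(\nu t-j)$$

has $\|x\|_\beta\le1$. It agrees with $x_1$ on the first grid and with $x_2$ on the second. Therefore $Q_1(x)=Q_1(x_1)$ and $Q_2(x)=Q_2(x_2)$. Applying (5.10) to $x$ and to $x_2$, we obtain

$$H^2\{Q_1(x_1),Q_1(x_2)\}\le C_1/m,\qquad C_1=96/\alpha. \tag{5.11}$$

*Step 2: from small changes in all coordinates to a large change in one.* Let $L$ now be an integer to be chosen. For $\omega$ in the torus $(\mathbb R/2\pi\mathbb Z)^L$, define

$$x_\omega(t)=a\sum_{k=1}^L\cos(\omega_k)\,\psi(Lt-k+\tfrac12),\qquad a=c_2L^{-\beta},$$

where $c_2$ is so small that $\|x_\omega\|_\beta\le\frac12$. Put $h^2=384C_1/(mL)$, and assume $m\ge384C_1$, so that $h^2L\le1$. Take $L=\lceil C_2(\nu^{2\beta}/m)^{1/(2\beta+1)}\rceil$, with $C_2$ so large that $ah\le c_1\nu^{-\beta}$.

Since the errors are normal, each $Q_1(x_\omega)$ has a density with respect to $Q_1(0)$. Its square root, $\Psi(\omega)$, is a continuous function of $\omega$ with values in a Hilbert space. Denote its Fourier coefficients by $\Psi_l$, $l\in\mathbb Z^L$, and let $|l|_0$ be the number of nonzero coordinates of $l$.

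Let $\omega$ be uniform on the torus and, independently, let $u$ be uniform on $[-h,h]^L$. By (5.11) and Parseval's identity,

$$\frac{C_1}m\ge E\|\Psi(\omega+u)-\Psi(\omega)\|^2=2\sum_l\|\Psi_l\|^2\Big\{1-\prod_{k:\,l_k\ne0}\frac{\sin l_kh}{l_kh}\Big\}\ge\frac{h^2}6\sum_l|l|_0\|\Psi_l\|^2.$$

The last step uses $h^2L\le1$ and the fact that each factor has absolute value at most $h^{-1}\sin h\le e^{-h^2/6}$.

Let $\omega^k$ be obtained by adding $\pi$ to $\omega_k$, and put $H_k=\|\Psi(\omega^k)-\Psi(\omega)\|$. Parseval's identity gives

$$\sum_kEH_k^2\le4\sum_l|l|_0\|\Psi_l\|^2\le\frac{24C_1}{mh^2}=\frac L{16}.$$

Hence $\sum_kEH_k\le L/4$.

*Step 3: Assouad's argument.* Put $\Theta=a^2\int\psi^2$ and $d_k=\Theta L^{-1}\cos^2\omega_k$. On the $k$th cell, $x_\omega$ and $x_{\omega^k}$ are at squared $L_2$ distance $4d_k$. Any function is therefore at squared distance at least $d_k$ from one of them.

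Let $I_k$ indicate that the squared error of $\widehat X_1$ on this cell is at least $d_k$. Its expectations under $\omega$ and $\omega^k$ add to at least $1-H_k$. Averaging over $\omega$,

$$E\sum_kd_kI_k\ge\frac\Theta{2L}\sum_k\big(\tfrac12-EH_k\big)\ge\frac\Theta8.$$

The sum on the left exceeds neither $\Theta$ nor the integrated squared error. For some $\omega$, that error is therefore at least $\Theta/16$ with probability at least $1/16$. Since $\Theta\asymp L^{-2\beta}$, the theorem follows. ∎

### 5.6. Proof of Theorem 5, and failure of (3.4)

Local-linear smoothing reproduces constants. A reconstruction therefore has the form $Z+\sigma e$, where $Z$ is standard normal and $e$ is the smoother applied to independent standard normal errors. The Gaussian process $e$ has variance $O\{(\nu h)^{-1}\}=O(h^4)$, uniformly in $t$. Its increments have standard deviation $O(h|s-t|)$. The usual Gaussian maximal inequality then gives $E\|e\|_\infty^2=O(h^4\log\nu)$.

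Fix a twice continuously differentiable $z$ with an interior minimiser $t_0$, and put $g(\sigma)=E\max(\sigma e-z)+z(t_0)$. Taylor expansion of $\Phi$ gives

$$P(Z+\sigma e\le z)=\Phi\{z(t_0)\}-\Phi'\{z(t_0)\}\,g(\sigma)+O(h^4\log\nu).$$

Since $g$ is convex and $g(0)=0$, we have $g(\sigma_1)-g(\sigma_2)\ge(1-\sigma_2/\sigma_1)g(\sigma_1)$. Restricting the maximum to $t_0$ and $t_1=t_0+uh$, and noting that $z(t_1)-z(t_0)\le Cu^2h^2$, we find

$$g(\sigma_1)\ge\sigma_1E\{e(t_1)-e(t_0)\}^+-Cu^2h^2.$$

The variance of $h^{-2}\{e(t_1)-e(t_0)\}$ converges to $\int\{K(s+u)-K(s)\}^2ds$, which is at least $cu^2$ for small $u$. Fixing a sufficiently small $u>0$ gives $g(\sigma_1)\ge ch^2$ for large $\nu$.

By Fatou's lemma, the expectation of the difference inside (2.1) has $L_2(\mu)$ norm at least $ch^2$ for large $\nu$. Its random part has norm $O_p(m^{-1/2})$. As $mh^4\to\infty$, it follows that $m\widehat T\to\infty$ in probability. The bootstrap statistic has conditional mean at most $1/(2m)$, so its critical point at level $\alpha$ is at most $1/(2m\alpha)$. This proves Theorem 5. ∎

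To disprove (3.4), let $X$ have twice continuously differentiable paths, and put $z_0(t)=C_1(t-\frac12)^2$. Choose $C_1$ and $C_2$ so large that, on an event $\mathcal E$ of positive probability, $X-z_0$ has an interior maximiser and second derivative bounded by $C_2$. Put $y(t)=C_3h^2\cos(t/h)$, where $C_3=1+2\pi^2C_2$ and $h\to0$. The first two derivatives of $y$ remain bounded. Define $M_0=\max(X-z_0)$ and $M_\pm=\max(X-z_0\pm y)$.

Each of $\pm y$ takes the value $C_3h^2$ within $2\pi h$ of the maximiser. Hence $M_\pm\ge M_0+h^2$ on $\mathcal E$. By convexity, $M_++M_-\ge2M_0$ always. Therefore

$$2h^2P(\mathcal E)\le E(M_++M_--2M_0)=\int\{2F(z_0+a)-F(z_0+a+y)-F(z_0+a-y)\}\,da.$$

Under (3.4), the range $|a|\le1/h$ would contribute $O(h^3)$ to the integral. The remaining range contributes at most $2C_3h^2P(|M_0|\ge h^{-1}-1)=o(h^2)$. This is a contradiction. ∎
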